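# A sharp worst-case complexity threshold for Magnetic Resonance Fingerprint reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative matched-filtering stably reconstructs Magnetic Resonance Fingerprinting (MRF) images when the forward operator embeds the fingerprint model with bi-Lipschitz constants satisfying β/α < 2. We prove that, unless NP = RP, no polynomial-time algorithm extends this guarantee to any ratio larger than 2. The hard instances use single-coil Cartesian echo planar sampling and a dictionary of Bloch responses on a uniform off-resonance grid. The computation is encoded in the flip angles. Hardness holds for reaching a small constant relative error, and for identifying the correct atom in any fixed fraction of the voxels. We also construct a fixed acquisition for each problem size such that polynomial-size reconstruction circuits, with unlimited off-line preprocessing, would yield polynomial-size circuits for factoring products of two primes. These are worst-case results. They use one k-space line per frame, a scan that is short compared with the relaxation times, and adversarial noise whose relative size can be any prescribed inverse power of the number of voxels.

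## 1. Introduction

Magnetic Resonance Fingerprinting [1] estimates tissue parameters from a long series of heavily under-sampled images. The missing data are compensated by a physical model, in which each voxel follows a multiple of one atom from a dictionary of Bloch responses. Fitting this model is a non-convex problem. Nevertheless, iterated projections solve it globally when the forward operator is bi-Lipschitz on the model with constants β < 2α [2, 3]. The CoverBLIP algorithm of Golbabaee, Chen, Wiaux and Davies [4] accelerates the projections with a cover tree built off-line. Its embedding condition tends to β < 2α as the searches become exact.

Stable identifiability needs much less, since any bounded ratio β/α suffices. This leaves two questions. Can a better algorithm exploit the Fourier and Bloch structure of MRF to reconstruct from every stable acquisition? If not, can off-line work on a fixed acquisition, such as building search structures or training a network, make reconstruction fast?

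We answer both negatively under standard complexity assumptions, and show that the obstruction begins immediately above ratio 2. Our main theorem converts any Boolean circuit computing an injective function into a flip angle sequence. The resulting acquisition has β/α arbitrarily close to 2, and reconstructing its images inverts the function. Consequently, for every κ > 2:

- Stable reconstruction under the promise β/α ≤ κ is NP-hard under randomized reductions.
- There are explicit fixed acquisitions with β/α ≤ κ for which stable reconstruction is at least as hard as factoring products of two primes, whatever preprocessing is allowed.

The acquisitions are far from clinical ones. Their under-sampling factor, length and dictionary size grow polynomially with the image size, and relaxation during the scan is negligible. The noise is very small but adversarial. The result thus determines what an embedding assumption can guarantee in MRF. It does not say that typical scans are hard.

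Section 2 reviews related work and Section 3 fixes the imaging model. Section 4 describes the three stages of the construction. Section 5 states the hardness results and Section 6 concludes. Complete proofs are in the supplementary materials.

## 2. Related works

Blumensath [5] proved stable recovery by iterated projection when β < 1.5α, and Davies *et al.* [2] applied this to MRF in the BLIP algorithm. Golbabaee and Davies [3] relaxed the condition to β < 2α and analysed the inexact projections later used in [4]. Converse results are known for particular algorithms, such as ℓ₁ minimization [6] and iterative thresholding [7]. They do not exclude other efficient methods.

Sparse approximation is NP-hard without an embedding assumption [8]. Hardness results for sparse regression use poorly conditioned designs [9], or average-case assumptions about a planted direction of low variance [10]. Certifying an embedding is also hard [11], but this does not address recovery once the embedding is known to hold. We know of no earlier hardness result for Bloch dictionaries and k-space sampling under an embedding promise.

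Our construction draws on probabilistically checkable proofs (PCPs). Section 4.1 adapts the usual algebraic construction [12, 13], using a low-degree test [14] and a list decoder [15] as black boxes. PCPs with a unique valid proof were studied by Dinur, Goldreich and Gur [16] and by Paradise [17]. There the rejection probability controls the distance to the valid proof up to a constant factor. We need a two-sided estimate for every pair of proofs, valid or not, with arbitrary weights and the sharp constant. We obtain it by a new analysis of the composition scheme of Dinur and Harsha [18], which follows work of Moshkovitz and Raz [19].

The excitation uses two classical tools: frequency-selective trains of small pulses [20, 21] and Carr–Purcell echo trains [22]. We prove the quantitative form that we need.

## 3. MRF imaging model

Consider an image with n = p² voxels, p odd, observed by one coil over L frames. Frame t samples the k-space line t mod p. This is the shifting echo planar (EPI) pattern of [4] with one line per frame. After a unitary inverse Fourier transform along the readout direction and a rescaling, the forward operator acts separately on each image column:

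$$\mathcal A(X)_t=\sum_{v\in\mathbb Z_p}e^{-2\pi\mathrm i vt/p}X_{v,t}.\tag{3.1}$$

Its spectral norm is √p, and it preserves the norm of images supported on one voxel.

Norms are Euclidean, and for a random vector we put $\|\xi\|^2=\mathbb E|\xi|^2$. Standard basis vectors are denoted by $e_\sigma$.

### 3.1. Bloch dynamic model

We use an inversion-recovery balanced sequence with constant repetition time TR, echo time TR/2 and real flip angles $\chi_1,\dots,\chi_L$. Let $\theta=2\pi\,B0\cdot TR$, where B0 is the off-resonance frequency, and let $E_k=\exp(-TR/(2T_k))$ for k = 1, 2. Free evolution over half a repetition is

$$\mathcal F(M)=\operatorname{diag}(E_2,E_2,E_1)\,R_z(\theta/2)M+(1-E_1)e_3 .$$

The magnetization and the fingerprint are

$$M_0=-e_3,\qquad M_t=\mathcal F\big(R_x(\chi_t)\mathcal F(M_{t-1})\big),\qquad D(t)=M_t^x+\mathrm iM_t^y .$$

Here $R_x,R_z$ are rotations about the coordinate axes. The dictionary $D_0,\dots,D_{d-1}$ uses one pair $(T_1,T_2)$ and the uniform off-resonance grid

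$$\theta_j=2\pi(j+\tfrac14)/d.\tag{3.2}$$

An *acquisition* consists of p, d, the flip angles and the ratios $T_1/TR$ and $T_2/TR$.

### 3.2. Model-based MRF reconstruction

The model $\mathcal C$ consists of the images in which every voxel equals $\gamma D_j$ for some atom j and proton density γ ≥ 0.

**Definition 3.1.** An acquisition is bi-Lipschitz with constants 0 < α ≤ β if

$$\alpha\|X-X'\|^2\le\|\mathcal A(X-X')\|^2\le\beta\|X-X'\|^2\qquad\forall X,X'\in\mathcal C.$$

If β < 2α, the BLIP iterates with step size 1/β and zero initialization satisfy [3, Theorem 1]

$$\|X^k-X_0\|\le\varrho^k\|X_0\|+\frac{2\sqrt\beta}{\alpha(1-\varrho)}\|Y-\mathcal A(X_0)\|,\qquad\varrho=\sqrt{\beta/\alpha-1},\tag{3.3}$$

for every $X_0\in\mathcal C$.

**Definition 3.2.** An instance of Rec(κ, C) consists of an acquisition, valid embedding constants with β ≤ κα, and data Y generated by an unknown $X_0\in\mathcal C$ with

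$$\|Y-\mathcal A(X_0)\|\le n^{-C}\|X_0\|.$$

The task is to estimate $X_0$.

Polynomial time means polynomial in n, d, L and the bit length of the input. Brute-force matched-filtering therefore counts as efficient. For every fixed κ, a global least-squares solution has relative error $O(n^{-C})$, so any obstruction is computational.

## 4. Encoding computations in well-conditioned acquisitions

Circuits are made of NAND gates, and their size counts all wires and outputs. The size bound s is always taken sufficiently large in terms of the fixed accuracy parameters.

### 4.1. Locally testable tables

The first stage encodes each accepted input of a circuit as a table that can be checked through small *views*.

Consider a circuit of size at most s that accepts a set W and outputs words $o_1(w),\dots,o_N(w)$, of a common length at most $\log^2s$. Call it *δ-separated* if distinct elements of W agree in at most δN of these words.

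**Proposition 4.1.** *For every ε ∈ (0,1) there are an integer ℓ and δ > 0 with the following property. From such a circuit one can construct, in time poly(s):*

- *a prime field $\mathbb F$ and sets R (views), T (positions) and V (points), with |V| ≥ s;*
- *maps $\phi:R\times T\to V$ and $k:R\to\{1,\dots,N\}$;*
- *circuits of size polylog(s) that recognize label sets $\Sigma_r\subseteq\mathbb F^T$ and compute decoding maps $\mathrm{dec}_r$ on them.*

*The objects $\mathbb F,R,T,V,k$ depend only on s and N, and $|\mathbb F|,|T|\le\mathrm{polylog}(s)$. Each $w\in W$ has a table $\Phi_w:V\to\mathbb F$ computable in polynomial time. For uniform $(r,\tau)\in R\times T$ and $x=\phi(r,\tau)$, the following hold.*

*(a) Both x and k(r) are uniform. The restriction $\Phi_w|_r:=\Phi_w(\phi(r,\cdot))$ belongs to $\Sigma_r$ and decodes to $o_{k(r)}(w)$.*

*(b) Distinct labels of a view agree in at most ε|T| positions. Every function g of r satisfies $\|\mathbb E[g\mid x]-\mathbb Eg\|\le\varepsilon\|g\|$.*

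*(c) A random labelling is a pair (r, a), independent of τ, in which r is uniform and a is either in $\Sigma_r$ or blank. Suppose the circuit is δ-separated. Then every random labelling has a list $\mathcal L\subseteq W$ of size at most ℓ, and a set of "explained" pairs, each of the form $(r,\Phi_w|_r)$ with $w\in\mathcal L$, such that:*

- *(c1) distinct explained labels of the same view have different decodings;*
- *(c2) $\|\mathbb E[g\,e_{a(\tau)}\mid x]\|\le\varepsilon\|g\|$ for every complex random variable g that vanishes when a is blank or explained, provided (r, a, g) is independent of τ.*

*(d) Fix ρ > 0. Given the distribution of a random labelling with $\Pr[a=\Phi_w|_r]\ge\rho$, a randomized polynomial-time algorithm finds w with probability at least c(ρ) > 0.*

The error in (c2) is relative to ‖g‖. This lets us compare images that differ in very few voxels, or whose proton densities are very unequal.

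### 4.2. A linear system with embedding ratio near two

From now on Γ is a circuit of size at most s that accepts a set W and computes a function f. The second stage produces a matrix B with column blocks $B_\omega$, ω ∈ I. A *labelling* selects one column from each block. A complex vector $z=(z_\omega)$ is *admissible* if every block $z_\omega$ has at most two nonzero entries.

**Proposition 4.2.** *Fix η, ρ > 0. From Γ one can compute in polynomial time a rational matrix B with at least s blocks and columns of norm at most one. If f is injective on W, the following hold.*

*(a) For a constant $c_0=c_0(\eta)\in(0,1]$, every admissible z satisfies*

$$(\tfrac12-\eta)\sum_\omega\|B_\omega z_\omega\|^2\le\|Bz\|^2\le(1+\eta)\sum_\omega\|B_\omega z_\omega\|^2,\qquad\sum_\omega\|B_\omega z_\omega\|^2\ge c_0\|z\|^2 .$$

*(b) Each $w\in W$ has a polynomial-time computable labelling, with indicator vector z(w), such that Bz(w) is computable in polynomial time from Γ and f(w) alone.*

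*(c) From any partial labelling that agrees with that of w on a fraction ρ of the blocks, a randomized polynomial-time algorithm finds w with probability bounded below by a positive constant.*

**Remark 4.3.** The matrix B subtracts from each local description of a table the average of the descriptions that overlap it. A difference of two labellings has two sides, each carrying half of its energy. We show that essentially only one side at a time can contribute to these averages. At most about half of the energy is then lost, which is the origin of the ratio 2.

### 4.3. The excitation sequence

The third stage writes a matrix into the Bloch responses. A *window* is a set of p consecutive frames centred at a multiple of p.

**Proposition 4.4.** *Let p and H be odd, let d = pK with K ≥ 2, and let $G\in[-1,1]^{m\times d}$ be rational. In time polynomial in d, H and the size of G one can compute flip angles, all rational multiples of π, with the following property.*

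*The L frames split into H windows for each row of G and $L_0\le\mathrm{poly}(m,d)$ other frames, where $L_0$ does not depend on H. If $T_1,T_2\ge2KL\cdot TR$, then $|D_j(t)|\le2$ for all j and t. Moreover, if $t_0$ is the centre of the k-th window of row r, then*

$$\big|D_j(t_0+t)-(-1)^k\,\mathrm i\,G_{rj}\,e^{\mathrm i\theta_jt}\big|\le3/K\qquad\text{for }|t|<p/2 .$$

Under (3.1), an atom precessing by about 2πω/p per frame appears displaced by ω voxels. We assign such frequencies to the columns of block ω. Atoms of that block placed at voxel ω then all alias onto voxel 0, where the scanner adds them and records Bz.

## 5. Hardness of MRF reconstruction

**Theorem 5.1.** *Fix η ∈ (0, 1/2), ρ ∈ (0, 1] and C ≥ 1. There are constants c, C′ > 0 and a deterministic polynomial-time algorithm that maps Γ to integers p, d and flip angles $\chi_1,\dots,\chi_L$, with p ≥ s and p, d, L ≤ poly(s). If f is injective on W and $T_1,T_2\ge s^{C'}TR$, the following hold.*

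*(i) The acquisition is bi-Lipschitz with α = 1/2 − η and β = 1 + η, even if complex proton densities are allowed.*

*(ii) Each $w\in W$ has an image $X(w)\in\mathcal C$ with unit proton density. From Γ and f(w) alone one can compute, in polynomial time, data Y such that*

$$\|Y-\mathcal A(X(w))\|\le n^{-C}\|X(w)\|.$$

*(iii) A randomized polynomial-time algorithm finds w with probability at least c when given either an image $\hat X$ with $\|\hat X-X(w)\|\le c\|X(w)\|$, or an assignment of atoms that is correct on a fraction ρ of the voxels.*

**Corollary 5.2 (sharp threshold).** *Fix C ≥ 1.*

*(a) For every κ < 2, Rec(κ, C) is solvable in polynomial time with relative error $O_\kappa(n^{-C})$.*

*(b) For every κ > 2 and ρ > 0 there is c > 0 such that, unless NP = RP, no randomized polynomial-time algorithm for Rec(κ, C) achieves relative error c with probability 2/3. The same holds for identifying the correct atom in a fraction ρ of the voxels.*

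In (b) the computational problem is carried by the flip angles. In the next result they are fixed and only the data vary.

**Corollary 5.3 (off-line preprocessing).** *Fix κ > 2, ρ > 0 and C ≥ 1. There are c > 0 and a sequence of acquisitions with β/α ≤ κ, the k-th computable in time poly(k), with the following property. Suppose circuits of size poly(k) perform either task of Corollary 5.2(b) for these acquisitions. Then circuits of size poly(k) factor every product of two k-bit primes.*

**Remark 5.4.** The time spent designing these circuits is unrestricted. The corollary therefore covers search trees, subspace compression and trained networks, provided they have polynomial size and are evaluated in polynomial time and precision.

**Remark 5.5.** The embedding concerns the discrete dictionary, as in [4]. The competing atoms at a voxel are well separated as signals, but their frequencies are close. We therefore claim hardness for the image and for the atom indices, and not for estimating B0 to a fixed accuracy in Hz.

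**Remark 5.6.** Growth of the under-sampling factor is necessary. With a bounded factor, EPI decouples into aliasing groups of bounded size, which can be searched exhaustively. The noise serves only to absorb the difference between the Bloch responses and their idealized values, including during the preparation pulses. The system of Proposition 4.2 is noiseless.

## 6. Conclusions and future directions

Unless NP = RP, the constant 2 in the recovery condition for iterative matched-filtering is optimal among all polynomial-time methods. This holds for Bloch dictionaries with one varying parameter and Cartesian EPI. If factoring requires super-polynomial circuits, off-line preprocessing does not move the threshold either.

The case β = 2α remains open. So do hardness with $T_2/TR$ bounded and hardness for random flip angles. Any efficient guarantee beyond ratio 2 must use some further restriction on the acquisition, the images or the noise.

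# Supplementary materials

## A. Proofs of the results in Section 4

### A.1. Proof of Proposition 4.1

We use two published results about functions $\Psi:\mathbb F_q^M\to\mathbb F_q$. Degree means total degree.

**Low-degree test** [14, Theorem 1.5]. There is an absolute $\tau_0>0$ such that the following holds for $\varepsilon_0>(\Delta/q)^{\tau_0}$. Suppose each line is assigned a univariate polynomial of degree at most Δ, and these agree with Ψ at a random point of a random line with probability at least $2\varepsilon_0$. Then Ψ agrees with a polynomial of degree at most Δ on at least a fraction $\varepsilon_0$ of the points.

**List decoding** [15]. If ρ exceeds an absolute constant times $\sqrt{\Delta/q}$, a randomized algorithm running in time $\mathrm{poly}(q^M)$ outputs O(1/ρ) tables. Each polynomial of degree at most Δ that agrees with Ψ on a fraction ρ of the points is among them with probability at least 1/2.

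**Tables.** Put

$$h=\lceil\log s\rceil,\qquad m=\lceil\log s/\log h\rceil,\qquad M=3m+1,\qquad\Delta=h^2 .$$

Choose a prime $q\in[h^5,2h^5]$, and let $\mathbb F=\mathbb F_q$, $V=\mathbb F^M$ and $\mathcal H=\{0,\dots,h-1\}$. Then m = o(h) and s ≤ |V| ≤ poly(s).

Index the wires by elements of $\mathcal H^m$. We may assume the acceptance wire is a gate. For each $\xi=(\xi^1,\xi^2,\xi^3)\in(\mathcal H^m)^3$, impose on $A:\mathcal H^m\to\mathbb F$ the equation

$$c_1(\xi)A(\xi^1)A(\xi^2)+c_2(\xi)A(\xi^3)+c_3(\xi)=0 .$$

The coefficient triple $(c_1,c_2,c_3)$ is:

- (1, 1, −1) when $\xi^3$ is a gate with inputs $\xi^1,\xi^2$;
- (1, −1, 0), (0, 1, 0) or (0, 1, −1) at (u, u, u), when u is respectively an input, an unused index or the acceptance wire;
- zero otherwise.

The solutions are exactly the wire values of accepted inputs. Extend each $c_i$ to a polynomial of individual degrees less than h.

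For a polynomial P(ξ, ζ) on $\mathbb F^{3m}\times\mathbb F$, write $P_k=P(\cdot,k)$ and $A(u)=P_0(u,0,0)$. Let $\mathcal I_k$ replace the dependence on the k-th scalar variable by its interpolant on $\mathcal H$, of degree less than h. Let $\Lambda_k$ be the Lagrange polynomials of $\{0,\dots,3m+1\}$. Consider the identities

$$\begin{aligned}
&P(\xi,\zeta)=\textstyle\sum_{k=0}^{3m+1}\Lambda_k(\zeta)P_k(\xi),\\
&P_0(\xi)=A(\xi^1),\qquad P_0=\mathcal I_kP_0\quad(1\le k\le m),\\
&P_1(\xi)=c_1(\xi)A(\xi^1)A(\xi^2)+c_2(\xi)A(\xi^3)+c_3(\xi),\\
&P_{k+1}=\mathcal I_kP_k\quad(1\le k\le3m),\qquad P_{3m+1}=0 .
\end{aligned}\tag{A.1}$$

They determine P from the values of A on $\mathcal H^m$, and the last line says that $P_1$ vanishes on $\mathcal H^{3m}$. Their polynomial solutions are therefore in bijection with W.

Let $\Phi_w$ be the solution belonging to w. Its degree is at most 6mh + 3m + 1 ≤ Δ, and w can be read from its table. For any P of degree at most Δ, both sides of each identity have degree at most 3Δ.

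**Views and labels.** A view is $r=(k,y_0,y_1,y_2)\in\{1,\dots,N\}\times V^3$, and k(r) = k. Checking (A.1) at $y_0$ and reading the k-th output word require at most $O(mh)+h^2\le2h^2$ values of P. Let $\gamma_r:\mathbb F\to V$ be the interpolating curve that visits the required points at t = 1, 2, …. It has degree less than $2h^2$ and depends only on $(k,y_0)$. Put

$$T=\mathbb F\times\mathbb F^*\times\mathbb F,\qquad\phi(r,(t,t_1,t_2))=\gamma_r(t)+t_1y_1+t_2y_2 .$$

A label is a polynomial $a(t,t_1,t_2)$ of degree at most $2h^4$, and of degree at most Δ in $t_2$. We require that its values a(t, 0, 0), used in place of $P(\gamma_r(t))$, pass the checks at $y_0$ and give bits at the output positions. These bits form $\mathrm{dec}_r(a)$.

By the Schwartz–Zippel lemma, distinct polynomials of degree at most $2h^4$ agree on at most a fraction $2h^4/(q-1)=o(1)$ of T. We may thus identify labels with their tables on T. Interpolation gives the required circuits of size polylog(s). Part (a) and the first claim of (b) follow.

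**Mixing.** Take two independent positions in a random view. The two points are independent and uniform unless the two pairs $(t_1,t_2)$ are proportional, which has probability 1/q. Hence $\|\mathbb E[\psi(x)\mid r]\|^2\le\|\psi\|^2/q$ for every mean-zero ψ. Passing to the adjoint gives

$$\|\mathbb E[g\mid x]-\mathbb Eg\|\le q^{-1/2}\|g\|.\tag{A.2}$$

This completes (b). By conditioning on r, (A.2) also holds whenever (r, g) is independent of τ.

**The list.** Put $\nu=\varepsilon^2/16$, $\ell=\lceil16/\nu^3\rceil$ and $\delta=\nu/\ell^2$. Define

$$\mathcal L=\{w\in W:\ \Pr[a=\Phi_w|_r]\ge\nu^3/8\}.$$

Any two of these events intersect with probability at most Δ/q. If there were ℓ of them, their union would have probability at least $2-\ell^2\Delta/q>1$. So $|\mathcal L|<\ell$.

Let $R_0$ be the set of views r at which two members of $\mathcal L$ have the same word $o_{k(r)}$. Separation gives $\Pr[r\in R_0]\le\nu$. Declare $(r,\Phi_w|_r)$ explained when $w\in\mathcal L$ and $r\notin R_0$. Then (c1) holds.

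**Few points are heavy.** Let S be the event that a is neither blank nor equal to $\Phi_w|_r$ for some $w\in\mathcal L$. Call a value σ *heavy at x* if $\Pr[S,\ a(\tau)=\sigma\mid x]\ge\nu$. Let $V_0$ be the set of points that have a heavy value. We claim that $|V_0|\le\nu|V|$.

Suppose not. Let Ψ(x) be a heavy value for $x\in V_0$, and let $\Psi(x)=x_1^{\Delta+1}$ elsewhere. Then $\Pr[S,\ a(\tau)=\Psi(x)]\ge\nu^2$.

As $t_2$ varies, x runs along a line with base point $\gamma_r(t)+t_1y_1$ and direction $y_2$. These are independent and uniform, and along the line the label has degree at most Δ. The direction vanishes with probability $q^{-M}$. Assigning to each line its best-fitting polynomial therefore gives agreement at least $\nu^2-q^{-M}\ge2\nu^2/3$.

The low-degree test yields a polynomial P of degree at most Δ that agrees with Ψ on a fraction $\nu^2/3$ of V. The agreements outside $V_0$ form at most a fraction (Δ+1)/q of V, so those inside form at least a fraction $\nu^2/4$. By heaviness,

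$$\Pr[S,\ a(\tau)=P(x)]\ge\nu^3/4 .$$

Both a and $P|_r$ have degree at most $2h^4$, so

$$\Pr[S,\ a=P|_r]\ge\nu^3/4-o(1)\ge\nu^3/8 .$$

On this event P satisfies (A.1) at $y_0$. Since $y_0$ is uniform and $\nu^3/8>3\Delta/q$, it satisfies (A.1) identically. Hence $P=\Phi_w$ with $w\in\mathcal L$. This contradicts the definition of S and proves the claim.

**Proof of (c2).** The variable g is supported on $S\cup\{r\in R_0\}$. We bound three contributions.

1. The part outside S is supported on $\{r\in R_0\}$. By (A.2) it contributes at most
$$\big\|\mathbb E[\,|g|1_{R_0}\mid x]\big\|\le(\sqrt\nu+q^{-1/2})\|g\|.$$

2. On S, the heavy coordinates contribute at most
$$\big\|1_{V_0}\,\mathbb E[\,|g|\mid x]\big\|\le(\sqrt\nu+q^{-1/2})\|g\|.$$

3. If σ is not heavy at x, Cauchy–Schwarz gives
$$\big|\mathbb E[g1_S1_{a(\tau)=\sigma}\mid x]\big|^2\le\nu\,\mathbb E[\,|g|^21_S1_{a(\tau)=\sigma}\mid x].$$
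These coordinates together contribute at most $\sqrt\nu\|g\|$.

The total is at most $(3\sqrt\nu+2q^{-1/2})\|g\|\le\varepsilon\|g\|$.

**Proof of (d).** For each x, draw Ψ(x) from the conditional law of a(τ) given x, using 0 for blanks. The expected agreement with $\Phi_w$ is at least ρ. It is therefore at least ρ/2 with probability at least ρ/2. Run the list decoder and read an input from a random table in its list. This returns w with probability Ω(ρ²). ∎

### A.2. Proof of Proposition 4.2

Choose a rational ε ≤ 1/20, small in terms of η. Take ℓ and δ from Proposition 4.1, and put

$$\varepsilon_1=\min\{\delta,\ \varepsilon/(2\ell)\},\qquad J=\lceil2\ell^2/\varepsilon^2\rceil .$$

Let $\delta_1$ be the separation that Proposition 4.1 requires at accuracy $\varepsilon_1$.

**Outer encoding.** Encode f(w) by an explicit code with constant alphabet and relative distance at least $1-\delta_1$ [23]. Use the code symbols as output words. If f is injective on W, this circuit is $\delta_1$-separated.

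Apply Proposition 4.1 with accuracy $\varepsilon_1$. We write u for its views and $b\in\Sigma_u$ for its labels, and keep the notation $T,V,\phi,\Phi_w$.

**Inner encodings.** For each u, take the circuit that accepts exactly one binary description of each $b\in\Sigma_u$ and outputs the words

$$\big(b(\tau),\ \mathrm{dec}_u(b)\big),\qquad\tau\in T .$$

We call the two components the *value* and the *tag*. These circuits have a common size bound s′ = polylog(s), which we take to be at least log s. Their words have length $O(\log\log s)\le\log^2s'$. They are δ-separated by part (b) for the outer encoding.

Apply Proposition 4.1 to each of them with accuracy ε, and mark the resulting objects with primes. The views $r\in R'$, the positions $\tau'\in T'$ and the index map $k':R'\to T$ do not depend on u.

**Blocks.** A *slot* is a pair (u, r). It lies over the outer point $\phi(u,k'(r))$. By part (a), equally many slots lie over each point.

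A *block* ω is an ordered J-tuple of slots $(u_i,r_i)$ lying over one point. A uniform block thus consists of a uniform point x and J independent uniform slots over x. Each of its slots is itself uniform.

A label of ω is a tuple $a=(a_1,\dots,a_J)$ of inner labels, one for each slot, that all decode to the same value val(a). Let tag(a) be the tuple of their tags. There are between s and poly(s) blocks. Each has at most $\exp(\mathrm{polylog}\,s')=s^{o(1)}$ candidate tuples, so all labels can be listed in polynomial time.

**The matrix.** On the uniform probability space of triples (ω, i, τ′), define

$$F_z=\sum_az_{\omega,a}\,e_{a_i(\tau')},\qquad U_z=\sum_az_{\omega,a}\,e_{\mathrm{tag}(a)} .$$

The *address* of a triple is $(u_i,x')$, where $x'=\phi'_{u_i}(r_i,\tau')$. Let Π be conditional expectation given the address, which is an orthogonal projection. Put

$$\mathcal Bz=\big(\varepsilon(F_z-\Pi F_z),\ U_z\big),\qquad\mathcal N(z)^2=\varepsilon^2\|F_z\|^2+\|U_z\|^2 .$$

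Then

$$\|\mathcal Bz\|^2=\mathcal N(z)^2-\varepsilon^2\|\Pi F_z\|^2.\tag{A.3}$$

Let B be the matrix that lists all coordinates of $\mathcal Bz$ over all triples, divided by $\lceil\sqrt{2J|T'|}\rceil$. It is rational and its columns have norm at most one. Moreover $\|Bz\|^2=\mu|I|\,\|\mathcal Bz\|^2$ for a number μ ∈ [1/8, 1/2] independent of z.

**Proof of (b).** Given w, let $b_u=\Phi_w|_u$. Label the slot (u, r) by the restriction to r of the inner table of $b_u$. All slots over x decode to the value $\Phi_w(x)$, so this defines a labelling.

Its function $F_{z(w)}$ depends only on the address, and hence $F_{z(w)}=\Pi F_{z(w)}$. Its tags are prescribed symbols of the encoding of f(w). Thus Bz(w) is computable from f(w).

**Proof of (a), step 1: single blocks.** Condition on i, the i-th slot and τ′, which together determine the address. The other J − 1 slots are independent and uniform, each among at least two possibilities. So every block has conditional probability at most $2^{1-J}\le\varepsilon$ given any address.

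By Cauchy–Schwarz, $\|\Pi F_z\|^2\le\varepsilon\|F_z\|^2$ when z is supported on one block. Since $\mathcal N^2$ is additive over blocks,

$$(1-\varepsilon)\,\mathcal N(z)^2\le\sum_\omega\|\mathcal Bz_\omega\|^2\le\mathcal N(z)^2.\tag{A.4}$$

Two distinct labels of a block differ in some slot, and there in at least a fraction 1 − ε of the positions. Hence admissible vectors satisfy

$$|I|\,\|F_z\|^2\ge\frac{1-\varepsilon}{J}\|z\|^2 .$$

Together with (A.4), this gives the inequality involving $c_0$.

**Step 2: reduction to equal tags.** Let z be admissible. Call a block *paired* if $z_\omega=\gamma e_a+\gamma'e_{a'}$ has two nonzero entries and tag(a) = tag(a′). On paired blocks put g = γ and $z^0_\omega=g(e_a-e_{a'})$. On the other blocks put g = 0 and $z^0_\omega=0$. We have

$$\|F_z-F_{z^0}\|\le2\|U_z\|.\tag{A.5}$$

Indeed, on a paired block both $|F_z-F_{z^0}|$ and $|U_z|$ equal |γ + γ′|. On any other block, $|F_z|\le\sqrt2\|z_\omega\|=\sqrt2|U_z|$.

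Put $\mathcal W=\mathbb E[\,|g|^21_{a_i\ne a_i'}]$. Then

$$F_{z^0}=g\,1_{a_i\ne a_i'}\big(e_{a_i(\tau')}-e_{a_i'(\tau')}\big),\qquad\|F_{z^0}\|^2\ge2(1-\varepsilon)\mathcal W.\tag{A.6}$$

We shall prove that

$$\|\Pi F_{z^0}\|\le(1+6\varepsilon)\sqrt{\mathcal W}.\tag{A.7}$$

Each differing slot contributes two terms to (A.6). Steps 3 and 4 remove terms whose projection is small. Step 5 shows that at most one term per slot remains.

**Step 3: unexplained inner labels.** Fix u and condition on $u_i=u$. Label $r_i$ by $a_i$ or $a_i'$ according to a fair coin, or by a blank if the block is not paired. This is a random labelling for the inner encoding at u.

Proposition 4.1(c) supplies a list $\mathcal L_u\subseteq\Sigma_u$ and a set of explained pairs. For each explained pair, fix a *source* $b\in\mathcal L_u$ whose inner table restricts to it.

Apply (c2) to the weight that equals $\pm2g1_{a_i\ne a_i'}$ when the chosen label is unexplained and zero otherwise, with the sign given by the coin. Averaging the squared bounds over u shows that the terms of (A.6) with unexplained labels have a projection of norm at most $2\varepsilon\sqrt{\mathcal W}$. Remove these terms.

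**Step 4: unexplained sources.** Pad each $\mathcal L_u$ with blanks to length ℓ, and label u by a uniform entry. Apply Proposition 4.1(c) to this outer random labelling. Let $\mathcal L_u^\times$ be the set of members of $\mathcal L_u$ that are not explained.

Let $\mathcal E$ be the event that the block is paired, that val(a) ≠ val(a′), and that $a_i$ is explained with source in $\mathcal L^\times_{u_i}$. Define

$$\psi(u)=\mathbb E[\,|g|1_{\mathcal E}\mid u_i=u],\qquad\xi_i=\psi(u_i)\sum_{b\in\mathcal L_{u_i}^\times}e_{b(k'(r_i))},\qquad\bar\xi=\frac1J\sum_{i=1}^J\xi_i .$$

The outer estimate (c2), applied with weight ℓψ(u) on the unexplained non-blank labels, gives $\|\mathbb E[\xi_1\mid x]\|\le\varepsilon_1\ell\|\psi\|$. Also $\|\xi_1\|\le\ell\|\psi\|$. Given x, the $\xi_i$ are independent and identically distributed. Therefore

$$\|\bar\xi\|^2\le\ell^2(\varepsilon_1^2+1/J)\|\psi\|^2\le\varepsilon^2\|\psi\|^2 .$$

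The vectors $\xi_i$ are non-negative, and on $\mathcal E$ the coordinate of $\xi_i$ indexed by val(a) is at least $\psi(u_i)$. This index does not depend on i. Averaging over i within each block gives

$$\|\psi\|^2=\mathbb E\big[\,|g|1_{\mathcal E}\,\psi(u_i)\big]\le\mathbb E\big[\,|g|\,1_{\mathrm{val}(a)\ne\mathrm{val}(a')}\,|\bar\xi|\,\big]\le\sqrt{\mathcal W}\;\varepsilon\|\psi\| .$$

The last step uses Cauchy–Schwarz and the fact that labels with different values differ in *every* slot. So $\|\psi\|\le\varepsilon\sqrt{\mathcal W}$.

Proposition 4.1(b) for the inner encodings now gives

$$\big\|\Pi\big(g1_{\mathcal E}e_{a_i(\tau')}\big)\big\|\le\big\|\mathbb E[\,|g|1_{\mathcal E}\mid u_i,x']\big\|\le\|\psi\|+\varepsilon\sqrt{\mathcal W}\le2\varepsilon\sqrt{\mathcal W}.$$

The same holds with a and a′ exchanged. Remove both families of terms.

**Step 5: one term per slot remains.** Suppose both terms of a differing slot remain. Then $a_i$ and $a_i'$ are distinct explained labels, so by (c1) they have different decodings. Their tags agree because the block is paired. Hence their values differ.

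Since neither term was removed in step 4, their sources b and b′ are both explained outer labels at $u_i$. Equal tags mean that $\mathrm{dec}_{u_i}(b)=\mathrm{dec}_{u_i}(b')$, so b = b′ by the outer (c1). But then the two values agree, a contradiction.

The remaining function therefore has norm at most $\sqrt{\mathcal W}$, and so does its projection. Adding the bounds of steps 3 and 4 proves (A.7).

**Step 6: conclusion of (a).** Let $c_\varepsilon=(1+6\varepsilon)/\sqrt{2(1-\varepsilon)}\le1$. By (A.5)–(A.7),

$$\varepsilon\|\Pi F_z\|\le c_\varepsilon\,\varepsilon\|F_z\|+4\varepsilon\|U_z\|\le(c_\varepsilon+4\varepsilon)\,\mathcal N(z).$$

With (A.3) and (A.4), this gives for z ≠ 0

$$1-(c_\varepsilon+4\varepsilon)^2\le\frac{\|Bz\|^2}{\sum_\omega\|B_\omega z_\omega\|^2}\le\frac1{1-\varepsilon}.$$

The two bounds tend to 1/2 and 1 as ε → 0.

**Proof of (c).** A labelling that is correct on a fraction ρ of the blocks induces, for each u, a random inner labelling as in step 3. For at least a fraction ρ/2 of the views u, this is correct with probability at least ρ/2.

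Apply Proposition 4.1(d) at every u, replacing invalid answers by blanks. The expected fraction of correct outer labels is at least $\rho_1=\rho\,c(\rho/2)/2$. It is therefore at least $\rho_1/2$ with probability at least $\rho_1/2$. Now apply Proposition 4.1(d) to the outer encoding. ∎

### A.3. Proof of Proposition 4.4

First ignore relaxation and rounding. Frame t then acts by the rotation $R_z(\theta/2)R_x(\chi_t)R_z(\theta/2)$. Each row of G receives a preparation segment followed by an echo train.

**Preparation.** The target state of atom j for row r is $(0,G_{rj},(1-G_{rj}^2)^{1/2})$. It is obtained from the previous target, or from $-e_3$, by a rotation $R_x(c_j)$ with $|c_j|\le2\pi$. Put $Q=160d^2mK$, and repeat Q times the period

$$\chi_t=\frac1{2dQ}\sum_{l=0}^{d-1}c_l\cos\big(\theta_l(t-\tfrac12)\big),\qquad t=1,\dots,4d .$$

By (3.2), $R_z(4d\theta_j)$ is the identity. One period therefore acts on atom j as the ordered product of the rotations

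$$R_z\big(-\theta_j(t-\tfrac12)\big)\,R_x(\chi_t)\,R_z\big(\theta_j(t-\tfrac12)\big).$$

Their rotation vectors lie in the transverse plane and equal $\chi_te^{-\mathrm i\theta_j(t-1/2)}$.

The number $e^{\mathrm i(\theta_l+\theta_j)}$ is always a 4d-th root of unity different from 1. So is $e^{\mathrm i(\theta_l-\theta_j)}$ when l ≠ j. The rotation vectors therefore sum to $c_j/Q$, along the x-axis. Their lengths sum to at most ς = 4πd/Q.

Let $S_t$ be the corresponding skew-symmetric matrices. Both $\prod_te^{S_t}$ and $e^{\sum_tS_t}$ lie within ς²/2 of $\mathrm{Id}+\sum_tS_t$, as one sees by iterating once the integral equation of an orthogonal flow. So one period is within ς² of $R_x(c_j/Q)$. The whole segment is within $Q\varsigma^2\le1/(mK)$ of $R_x(c_j)$.

**Echo train.** Use H + 1 groups of p frames. In each group the middle flip angle is π and the others are zero. A group acts on every atom as

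$$R_z(p\theta/2)\,R_x(\pi)\,R_z(p\theta/2)=R_x(\pi).$$

Since H + 1 is even, the train acts as the identity.

Starting from the target state, the transverse magnetization after k groups is $(-1)^k\mathrm iG_{rj}$. For 1 ≤ k ≤ H, no pulse separates this readout from those at offsets |t| < p/2. At offset t the signal is therefore multiplied by $e^{\mathrm i\theta_jt}$.

All segment lengths are multiples of p, so these H sets of frames are windows. There remain $L_0=m(4dQ+p)$ other frames.

**Errors.** Rotations preserve distances, so the preparation errors add up to at most 1/K. Rounding each flip angle to a rational multiple of π, within 1/(KL), adds at most 1/K.

The map $\mathcal F$ is non-expansive. On unit vectors it differs from $R_z(\theta/2)$ by at most $TR/\min(T_1,T_2)$. Relaxation therefore adds at most $2L\cdot TR/\min(T_1,T_2)\le1/K$. This also gives $|D_j(t)|\le2$. ∎

## B. Proofs of the results in Section 5

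### B.1. Proof of Theorem 5.1

**The acquisition.** Take B from Proposition 4.2, with parameters η/2 and ρ/8. Number the blocks from 0 to |I| − 1, and number the labels of each block from 0. Let λ ≥ 1 bound the number of labels in a block. Let p be the odd member of {|I|, |I| + 1}, and put d = pK with K > λ.

Associate the column (ω, a) of B with the atom j = ωK + a. Call these atoms *active* and all others *idle*. Let G be the direct sum of B on the active atoms and the identity on the idle atoms. If B has $m_B$ rows, then G has $m\le m_B+pK$ rows. Apply Proposition 4.4 to G.

Define ideal atoms $\tilde D_j$ that vanish outside the windows. At offset t in the k-th window of row r, they equal

$$(-1)^k\,\mathrm i\,G_{rj}\cdot\begin{cases}e^{2\pi\mathrm i\omega t/p}&\text{if }j=\omega K+a\text{ is active},\\ e^{\mathrm i\theta_jt}&\text{if }j\text{ is idle}.\end{cases}$$

For active atoms, $|\theta_j-2\pi\omega/p|\,|t|\le\pi\lambda/K$. So $D_j$ and $\tilde D_j$ differ by at most 7λ/K in each frame of a window, and

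$$\|D_j-\tilde D_j\|^2\le Hp\,\epsilon_*^2,\qquad\epsilon_*^2=\frac{49m\lambda^2}{K^2}+\frac{4L_0}{Hp}.\tag{B.1}$$

The first term is at most poly(s)/K, and $L_0$ does not depend on H. We can therefore choose first K and then H, both polynomial in s, so that $\epsilon_*\le n^{-C-1}$. Finally choose C′ with $s^{C'}\ge2KL$.

**Proof of (i).** It suffices to treat one image column. A difference Z of two model images has voxels $Z_v=\sum_jz_{v,j}D_j$, with at most two nonzero coefficients for each v. Define $\tilde Z$ from the same coefficients and the ideal atoms.

For $l\in\mathbb Z_p$, put $z^{(l)}_{\omega,a}=z_{\omega+l,\;\omega K+a}$. Each $z^{(l)}$ is admissible, and each active coefficient occurs in exactly one of them. Let $z_{\rm idle}$ collect the other coefficients.

Windows are centred at multiples of p. In a window belonging to row r of B we therefore have, at offset t,

$$\tilde Z_v=\pm\mathrm i\sum_\omega e^{2\pi\mathrm i\omega t/p}\big(B_\omega z_\omega^{(v-\omega)}\big)_r,\qquad\mathcal A(\tilde Z)=\pm\mathrm i\sum_le^{-2\pi\mathrm ilt/p}\big(Bz^{(l)}\big)_r .$$

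In a window belonging to an idle atom j, both $\tilde Z$ and $\mathcal A(\tilde Z)$ have energy $p\sum_v|z_{v,j}|^2$. Applying Parseval's identity in every window gives

$$\|\tilde Z\|^2=Hp\Big(\sum_l\sum_\omega\|B_\omega z^{(l)}_\omega\|^2+\|z_{\rm idle}\|^2\Big)\ge c_0Hp\|z\|^2,\tag{B.2}$$

$$\|\mathcal A(\tilde Z)\|^2=Hp\Big(\sum_l\|Bz^{(l)}\|^2+\|z_{\rm idle}\|^2\Big).$$

By Proposition 4.2(a), the ideal model has embedding constants 1/2 − η/2 and 1 + η/2.

By (B.1) and (B.2), $\|Z-\tilde Z\|\le\epsilon_*\sqrt{2/c_0}\,\|\tilde Z\|$. Since $\mathcal A$ has norm $n^{1/4}$,

$$\|Z-\tilde Z\|+\|\mathcal A(Z-\tilde Z)\|=o(n^{-C})\,\|\tilde Z\|.\tag{B.3}$$

This proves (i).

**Proof of (ii).** In every column of X(w), give voxel ω the atom ωK + a, where a is the label that w assigns to block ω. If p = |I| + 1, give the last voxel the idle atom d − 1.

The coefficients of each column satisfy $z^{(0)}=z(w)$ and $z^{(l)}=0$ for l ≠ 0. So the ideal data $\mathcal A(\tilde X(w))$ depend on w only through Bz(w), which is computable from f(w). Let Y be a sufficiently accurate rational approximation of these data. Then (B.3) gives (ii).

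**Proof of (iii).** Suppose an assignment of atoms is correct on a fraction ρ′ = min(ρ, 1/2) of the voxels. With probability at least ρ′/2, a random column is correct on a fraction ρ′/2 of its voxels. It then gives the correct label on at least a fraction ρ/8 of the blocks, and Proposition 4.2(c) applies.

Given $\hat X$ instead, round each voxel to its nearest atom. By (B.1) and (B.2), the atoms have norm at most $2\sqrt{Hp}$ and mutual distance at least $\sqrt{c_0Hp}$. A wrongly rounded voxel contributes at least $c_0Hp/4$ to $\|\hat X-X(w)\|^2$, while this quantity is at most $4c^2nHp$.

The fraction of wrong voxels is therefore at most $16c^2/c_0$. This is below 1/2 for small c, and the previous case applies. ∎

### B.2. Proof of Corollary 5.2

For a nonzero dictionary, single-voxel images show that α ≤ 1 ≤ β. If κ < 2, the constants in (3.3) are therefore bounded in terms of κ. So O(log n) iterations prove (a).

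For (b), choose η with (1 + η)/(1/2 − η) ≤ κ. The Valiant–Vazirani reduction [24] adds random constraints to a Boolean formula in k variables. If the formula is satisfiable, exactly one satisfying assignment survives with probability Ω(1/k).

Let W be the set of surviving assignments and let f be constant. When |W| = 1, f is injective on W. Theorem 5.1, with $T_1=T_2=\lceil s^{C'}\rceil TR$, then produces a valid instance of Rec(κ, C) without knowledge of the assignment.

Run the supposed algorithm for its polynomial time bound, and apply Theorem 5.1(iii). Accept only if the result satisfies the formula. Unsatisfiable formulas are never accepted, and satisfiable ones are accepted with probability Ω(1/k). Repetition gives NP = RP. ∎

### B.3. Proof of Corollary 5.3

Let W be the set of pairs $p_1\le p_2$ of k-bit primes, and let $f(p_1,p_2)=p_1p_2$. This function is injective on W. A circuit for W and f can be computed in time poly(k) [25]. Theorem 5.1, with η and the relaxation times chosen as in Section B.2, gives an acquisition that depends only on k.

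Given a product, compute Y by Theorem 5.1(ii), apply the reconstruction circuit, and decode by (iii). The answer can be verified, so O(k) repetitions reduce the failure probability below $2^{-2k}$. Some fixed choice of random bits then works for all products. Hard-wiring it gives the factoring circuit. ∎
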